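# Sharp limits for ratio stick-breaking representations of σ-stable Poisson-Kingman models

Claude

*Autonomous unpublished manuscript*

**Abstract:** For rational $\sigma<1/2$, Favaro, Lomeli, Nipoti and Teh wrote each size-biased stick of a σ-stable Poisson-Kingman model as $X_i/(X_i+Y_i)$, where $Y_i$ is inverse Gamma and $X_i$ is drawn after the earlier sticks are known. We determine how far ahead the $X_i$'s can be drawn. With inverse Gamma $Y_i$'s of shape $1-\sigma$, they can be drawn $k$ steps ahead in every model if and only if $\sigma\le 1/(k+1)$. Beyond this threshold, the models that allow it are exactly the mixtures of an explicit one-parameter family. For the normalized generalized Gamma process the largest $k$ is $\lfloor 1/\sigma\rfloor$, and reordering the atoms cannot increase it. If, in size-biased order, the whole sequence $(X_i)$ is independent of an i.i.d. sequence $(Y_i)$, of any law with zero in its support, then the model is a mixture of two parameter Poisson-Dirichlet processes. The support condition is needed: we classify the larger sets of models obtained when $1/Y_i$ is Beta$(1-\sigma,b)$.

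**AMS 2000 subject classifications:** Primary 60G57, 62F15; secondary 62E10.

**Keywords and phrases:** Bayesian nonparametrics, conditional independence, Gibbs-type prior, infinite Beta product, σ-stable Poisson-Kingman model, stick-breaking prior.

## 1. Introduction

A stick-breaking representation describes the masses of a discrete random probability measure as $P_i=V_i\prod_{j<i}(1-V_j)$. It is easiest to use when the sticks $V_i$ are independent, as in Ishwaran and James [8]. In size-biased order this is rare. Pitman [13] showed that, apart from degenerate cases, independence characterizes the two parameter Poisson-Dirichlet family. Gil-Leyva et al. [6] reached the same conclusion for Markov sticks under additional conditions.

For other σ-stable Poisson-Kingman models, a useful substitute is the form

$$V_i=\frac{X_i}{X_i+Y_i}, \tag{1}$$

where the $Y_i$'s are i.i.d. and the dependence is carried by the $X_i$'s. Favaro et al. [4] found such a form for the normalized inverse Gaussian process. Favaro et al. [5] obtained it, conditionally on the total mass, for every rational $\sigma\le1/2$. When $\sigma<1/2$ their $Y_i$ is inverse Gamma of shape $1-\sigma$, with a scale that can be absorbed into $X_i$. For $\sigma=1/2$ a representation with this shape follows from Aldous and Pitman [1]; see Cerquetti [3]. In all these constructions $X_i$ is drawn after $Y_1,\dots,Y_{i-1}$.

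James [9, 10] found representations in which an entire latent sequence is drawn first, so that the sticks are conditionally independent. They cover the normalized generalized Gamma process and related models. In particular, Theorem 3.2 of [10] has the form (1), with $1/Y_i\sim\text{Beta}(1-\sigma,\sigma)$.

We ask how much conditional independence the form (1) can provide. It is convenient to write $N_i=1/Y_i$ and $Z_i=1/X_i$.

**Definition.** A *ratio representation with noise* $N$ is a family of $(0,\infty)$-valued random variables $(N_i,Z_i)_{i\ge1}$ such that the $N_i$'s are independent copies of $N$, and the sequence $V_i=N_i/(N_i+Z_i)$ has the law of the size-biased sticks of the model.

- It has *order* $k$ if, for every $n\geq0$, the sequence $(N_j)_{j>n}$ is independent of $(N_1,\dots,N_n,Z_1,\dots,Z_{n+k})$.
- It has *infinite order* if $(N_i)_{i\ge1}$ is independent of $(Z_i)_{i\ge1}$.

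Under a representation of order $k$, the next $k$ sticks are always conditionally independent, and their odds are scaled copies of $N$. The representation in [5] has order one.

In Section 2 we introduce classes of models $\mathcal M_b$, $b>0$, each consisting of the mixtures of a one-parameter family. Our main results hold for every $\sigma\in(0,1)$ and every law of the total mass.

1. With Gamma$(1-\sigma)$ noise, order $k$ is possible for all models when $(k+1)\sigma\le1$. Otherwise it is possible exactly for those in $\mathcal M_{(k+1)\sigma-1}$.
2. Infinite order with an unbounded noise, of any law, forces a mixture of two parameter Poisson-Dirichlet processes.
3. With Beta$(1-\sigma,b)$ noise, infinite order is possible exactly for the models in $\mathcal M_b$.

The bound $1/2$ in [5] is thus the first of the thresholds $1/2,1/3,1/4,\dots$. We obtain the following exact values, where order zero means that no representation of order one exists.

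| Model | Largest order with Gamma$(1-\sigma)$ noise | Infinite order with Beta$(1-\sigma,b)$ noise |
|---|---|---|
| Fixed total mass | $\lfloor1/\sigma\rfloor-1$ | never |
| Normalized generalized Gamma | $\lfloor1/\sigma\rfloor$ | iff $b\le\sigma$ |
| Tilt $e^{-\lambda t^\beta}$, with $\lambda,\beta>0$ | $\lfloor1/\sigma+1/\beta\rfloor-1$ | iff $b\le\sigma/\beta$ |
| Poisson-Dirichlet mixtures | $\infty$ | all $b>0$ |

The finite entries in the middle column cannot be increased by reordering the atoms or by changing the Gamma shapes. The case $b=\sigma$ of the "if" part of the third result is due to James [10]. The last column shows that his value of $b$ is the largest possible for the normalized generalized Gamma process.

Section 2 collects the preliminaries. Section 3 treats finite order and Section 4 infinite order. Section 5 discusses what remains open, and the Appendix contains the facts we need on infinite Beta products.

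## 2. σ-stable Poisson-Kingman models

Fix $\sigma\in(0,1)$ and let $f$ be the density with Laplace transform $e^{-\lambda^\sigma}$. It is continuous and positive on $(0,\infty)$. For some constants $A,A'>0$,

$$f(t)\sim A't^{-1-\sigma}\quad(t\to\infty),\qquad \log f(t)\sim-At^{-\sigma/(1-\sigma)}\quad(t\to0). \tag{2}$$

See Zolotarev [18]. Gamma variables have unit scale, $C$ denotes a positive constant that may change from line to line, and

$$a_i=1+(i-1)\sigma .$$

A model is specified by the law $\gamma$ on $(0,\infty)$ of its total mass $T$. If $\gamma(dt)=h(t)f(t)dt$, we call $h$ the tilt. Statements conditional on $T=t$ correspond to $\gamma=\delta_t$. Let $(V_i)$ be the size-biased sticks, let $R_i=V_i/(1-V_i)$ be their odds, and put $W_n=\prod_{i\le n}(1-V_i)$.

We use two known facts, from Perman et al. [12] and Pitman [14]. First, given $T=t$ and $V_1,\dots,V_{i-1}$, with $W_{i-1}=w$, the stick $V_i$ has density

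$$\frac{\sigma(twv)^{-\sigma}f(tw(1-v))}{\Gamma(1-\sigma)f(tw)},\qquad 0<v<1. \tag{3}$$

Second, almost surely,

$$\frac1T=\lim_{n\to\infty}\sigma^{-1}n^{1/\sigma-1}W_n. \tag{4}$$

Write $\mathbb P_\gamma$ for the law of the sticks, and $\mathbb P_0$ for this law when $h=1$. By (4), $T$ is a function of the sticks, and a model with tilt $h$ has law $h(T)\,d\mathbb P_0$.

Put $y_i=-\log(1-v_i)$. Multiplying the densities (3), we find that the joint law of $T$ and the first $n$ sticks is

$$\frac{\gamma(dt)}{tf(t)}\,F_n\Big(\log t-\sum_{i=1}^ny_i\Big)\prod_{i=1}^nv_i^{-\sigma}e^{-i\sigma y_i}\,dy_i, \tag{5}$$

where $F_n(x)=(\sigma/\Gamma(1-\sigma))^ne^{(1-n\sigma)x}f(e^x)$. The function $F_n$ is positive and bounded, and each measure $v_i^{-\sigma}e^{-i\sigma y_i}dy_i$ on $(0,\infty)$ is finite.

**Example 1.** The function $t^{-\theta}f(t)$ is integrable exactly when $\theta>-\sigma$. The tilt $h(t)\propto t^{-\theta}$ gives the two parameter Poisson-Dirichlet process, whose sticks are independent with $V_i\sim\text{Beta}(1-\sigma,\theta+i\sigma)$. A *Poisson-Dirichlet mixture* is a mixture of these models over $\theta$, with $\sigma$ fixed.

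**Example 2.** The tilt $h(t)\propto e^{-\lambda t}$, with $\lambda>0$, gives the normalized generalized Gamma process. For $\sigma=1/2$ this is the normalized inverse Gaussian process.

We now define the classes $\mathcal M_b$. For $b>0$ let $B_i\sim\text{Beta}(a_i,b)$ be independent, and set

$$E_b=\lim_{n\to\infty}n^{b/\sigma}B_1\cdots B_n. \tag{6}$$

By Lemma A.1 the limit exists and has a bounded continuous density $e_b$ with respect to $dx/x$. For $c>0$ put

$$q_b(c)=\int_0^\infty e_b(ct)f(t)\,dt,\qquad \gamma_{b,c}(dt)=\frac{e_b(ct)f(t)}{q_b(c)}\,dt.$$

The class $\mathcal M_b$ consists of the laws $\gamma_{b,\nu}=\int\gamma_{b,c}\,\nu(dc)$, where $\nu$ is a probability on $(0,\infty)$. Equivalently, it consists of the models with a tilt of the form

$$h(t)=\int e_b(ct)\,\Lambda(dc) \tag{7}$$

for a positive measure $\Lambda$. The map $\nu\mapsto\gamma_{b,\nu}$ is weakly continuous.

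**Example 3.** If $b=\sigma$, then $B_1\cdots B_n\sim\text{Beta}(1,n\sigma)$, so $\sigma E_\sigma$ is standard exponential. Hence $\mathcal M_\sigma$ consists of the mixtures of the models with tilt proportional to $te^{-\lambda t}$. These are the models in Theorem 3.2 of James [10]. For any $b>0$, taking $\Lambda(dc)\propto c^{\theta-1}dc$ in (7) shows that $\mathcal M_b$ contains the models of Example 1, and hence their mixtures.

**Lemma 1.** *(i) The law of $V_1$ determines $\gamma$.*

*(ii) Fix the noise. Let $\gamma_n\to\gamma$ weakly, as probabilities on $(0,\infty)$, and let $k_n\to k\in\{1,2,\dots,\infty\}$. If each $\gamma_n$ has a representation of order $k_n$, then $\gamma$ has one of order $k$.*

*Proof.* (i) By Gnedin and Pitman [7], a partition of $\{1,\dots,n\}$ with block sizes $n_1,\dots,n_j$ has probability $w_{n,j}\prod_l(1-\sigma)_{n_l-1}$, where

$$w_{n,j}=(n-j\sigma)w_{n+1,j}+w_{n+1,j+1}.$$

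Since $w_{n,1}(1-\sigma)_{n-1}=\mathbb E V_1^{n-1}$, the law of $V_1$ determines all the $w_{n,j}$. These determine the law of the sticks, and hence $\gamma$ by (4).

(ii) The conditional density of finitely many sticks is continuous in $t$. By Scheffé's lemma, $\mathbb P_{\gamma_n}\to\mathbb P_\gamma$ weakly on $(0,1)^{\mathbb N}$. For each $i$, the variables $\log Z_i=\log N_i-\log R_i$ are therefore tight along the sequence. Take a subsequential weak limit of the representations. The required independence relations pass to the limit. □

The next lemma extends a device of James [10], who conditions on the ratio of a Gamma variable to $T$.

**Lemma 2.** *Let the sticks have law $\mathbb P_0$, let $E_b$ be independent of them, and put $\Pi=E_b/T$. For every absolutely continuous probability $\nu$ on $(0,\infty)$ there is a function $\varphi\ge0$ such that, after the change of measure by $\varphi(\Pi)$, the variable $\Pi$ has law $\nu$ and the sticks have law $\mathbb P_{\gamma_{b,\nu}}$.*

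*Proof.* For $\varphi\ge0$ we have $\mathbb E[\varphi(\Pi)\mid(V_i)]=\int\varphi(c)e_b(cT)\,dc/c$. In particular $\Pi$ has law $q_b(c)\,dc/c$. Since $q_b>0$, we may choose $\varphi$ with $\nu(dc)=\varphi(c)q_b(c)\,dc/c$. □

## 3. Representations of finite order

Fix $k\ge1$ and put $b=(k+1)\sigma-1$. Take $N_i\sim\text{Gamma}(1-\sigma)$ and an initial vector $(Z_1,\dots,Z_k)$. For $i\ge1$ define

$$V_i=\frac{N_i}{N_i+Z_i},\qquad Z_{i+k}=\begin{cases}U_i(Z_i+N_i)&\text{if }b\le0,\\ Z_i+N_i+G_i&\text{if }b>0.\end{cases} \tag{8}$$

Here $U_i\sim\text{Beta}((i+k)\sigma,-b)$ if $b<0$, $U_i=1$ if $b=0$, and $G_i\sim\text{Gamma}(b)$. The initial vector and all the variables $N_i,U_i,G_i$ are independent. The variables $Z_1,\dots,Z_{n+k}$ do not involve $(N_j)_{j>n}$. Hence (8) has the independence property of order $k$, whatever the law of the initial vector.

**Theorem 1.** *Let $k\ge1$ and $b=(k+1)\sigma-1$. For any probability $\gamma$ on $(0,\infty)$, the following are equivalent.*

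*(i) The model has a representation of order $k$ with Gamma$(1-\sigma)$ noise.*

*(ii) The vector $(R_1,\dots,R_k)$ has the law of $(N_1/Z_1,\dots,N_k/Z_k)$, where the $N_i$'s are i.i.d. Gamma$(1-\sigma)$ and independent of a positive vector $(Z_1,\dots,Z_k)$.*

*(iii) Either $b\le0$, or $b>0$ and $\gamma\in\mathcal M_b$.*

*Proof.* Clearly (i) implies (ii).

To show that (iii) implies (i), first start (8) from independent $Z_i\sim\text{Gamma}(i\sigma)$, $i\le k$. We claim that for every $n$ the variables

$$V_1,\dots,V_n,Z_{n+1},\dots,Z_{n+k}$$

are independent, with $V_i\sim\text{Beta}(1-\sigma,i\sigma)$ and $Z_j\sim\text{Gamma}(j\sigma)$. When $b>0$, independence persists if we append $B_i=(Z_i+N_i)/Z_{i+k}$, $i\le n$, and $B_i\sim\text{Beta}(a_i,b)$.

The claim follows by induction from the Beta-Gamma algebra. Indeed, $V_i$ is independent of $Z_i+N_i\sim\text{Gamma}(a_i)$, and $a_i+b=(i+k)\sigma$. When $b>0$, the ratio $B_i$ is also independent of the sum $Z_{i+k}$.

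Thus the sticks have law $\mathbb P_0$. Also, $Z_n/(n\sigma)\to1$ almost surely, by Chernoff's bound and the Borel-Cantelli lemma.

Suppose $b\le0$. Then $1-V_i=U_iZ_i/Z_{i+k}$, so

$$W_n=U_1\cdots U_n\,\frac{Z_1\cdots Z_k}{Z_{n+1}\cdots Z_{n+k}}.$$

By (4),

$$\frac1T=\sigma^{-k-1}Z_1\cdots Z_k\lim_{n\to\infty}n^{-b/\sigma}U_1\cdots U_n. \tag{9}$$

The right side does not involve the noise. After a change of measure by $h(T)$, the $N_i$'s therefore keep their law and remain independent of $(Z_1,\dots,Z_k,(U_i))$. This proves (i) for absolutely continuous $\gamma$. Such laws are weakly dense, so Lemma 1(ii) gives (i) for every $\gamma$.

Suppose $b>0$. Then $(1-V_i)B_i=Z_i/Z_{i+k}$, and the same telescoping gives

$$\sigma^{-k-1}Z_1\cdots Z_k=\frac{E_b}{T}=\Pi,$$

with $E_b$ independent of the sticks. Let $\zeta_c$ be the conditional law of the initial vector given $\Pi=c$. Explicitly, it is proportional to

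$$\prod_{i=1}^kz_i^{i\sigma}e^{-z_i}\prod_{i=1}^{k-1}\frac{dz_i}{z_i}\qquad\text{on }\{z_1\cdots z_k=\sigma^{k+1}c\}. \tag{10}$$

By dominated convergence, $\zeta_c$ is weakly continuous in $c$. Put $\zeta_\nu=\int\zeta_c\,\nu(dc)$. Then

$$\text{the recursion (8) started from }\zeta_\nu\text{ produces sticks with law }\mathbb P_{\gamma_{b,\nu}}. \tag{11}$$

For absolutely continuous $\nu$ this is Lemma 2. It extends to every $\nu$ because both laws depend continuously on $\nu$. This proves (i).

It remains to show that (ii) implies (iii) when $b>0$. Let $\zeta$ be the law of $(Z_1,\dots,Z_k)$ in (ii), and put $x_i=1+r_i$. By (ii), the density of the odds is a constant multiple of $\Phi(x)\prod_ir_i^{-\sigma}$, where

$$\Phi(x)=\int e^{-\langle x,z\rangle}\kappa(dz),\qquad\kappa(dz)=\prod_{i=1}^kz_i^{1-\sigma}e^{z_i}\,\zeta(dz).$$

The function $\Phi$ is finite and continuous on $(1,\infty)^k$. By (5), the same density has the form $g(x_1\cdots x_k)\prod_ir_i^{-\sigma}x_i^{-a_i}$ for some function $g$. Hence, for positive $\lambda_1,\dots,\lambda_k$ with product one,

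$$\Phi(\lambda_1x_1,\dots,\lambda_kx_k)=\Phi(x)\prod_{i=1}^k\lambda_i^{-a_i}$$

whenever both arguments lie in $(1,\infty)^k$.

By uniqueness of Laplace transforms, the locally finite measure

$$\prod_{i=1}^kz_i^{-a_i}\,\kappa(dz)=\prod_{i=1}^kz_i^{-i\sigma}e^{z_i}\,\zeta(dz)$$

on $(0,\infty)^k$ is invariant under all these scalings. In the coordinates $(z_1,\dots,z_{k-1},z_1\cdots z_k)$, uniqueness of Haar measure shows that it is the product of $\prod_{i<k}dz_i/z_i$ and a measure in the last coordinate. Comparing with (10), we get $\zeta=\zeta_\nu$ for some probability $\nu$.

By (11), $V_1$ has the same law under $\mathbb P_\gamma$ and $\mathbb P_{\gamma_{b,\nu}}$. Lemma 1(i) gives $\gamma=\gamma_{b,\nu}$. □

When $b=0$, identity (9) recovers the factorization of Williams [17]. Related Beta-Gamma factorizations of stable laws appear in Simon [15] and Bosch and Simon [2]. For $k=1$ and $\sigma=1/2$, the recursion (8) is that of Aldous and Pitman [1].

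**Example 4.** Let $\sigma>1/2$ and $z>0$. Take independent $N_i\sim\text{Gamma}(1-\sigma)$ and $G_i\sim\text{Gamma}(2\sigma-1)$. By (11),

$$V_i=\frac{N_i}{z+\sum_{j\le i}N_j+\sum_{j<i}G_j},\qquad i\ge1,$$

are the size-biased sticks of the model $\gamma_{2\sigma-1,\,z/\sigma^2}$. By Theorem 1, randomizing $z$ yields all the models of index $\sigma$ that have a representation of order one with Gamma$(1-\sigma)$ noise.

The next bound requires neither size-biased order nor a particular Gamma shape.

**Theorem 2.** *Suppose that $\gamma([t,\infty))\le e^{-\delta t^\beta}$ for some $\delta,\beta>0$ and all large $t$. Select $k$ distinct atoms by any rule, possibly randomized, and let $V_1',\dots,V_k'$ be the corresponding sticks. Suppose that $V_i'=N_i/(N_i+Z_i)$, where $N_1,\dots,N_k$ are independent Gamma variables of arbitrary shapes, independent of the positive vector $(Z_1,\dots,Z_k)$. Then*

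$$k\le\frac1\sigma+\frac1\beta-1.$$

*If $\gamma$ has bounded support, then $k\le1/\sigma-1$.*

*Proof.* Let $W'=\prod_{i\le k}(1-V_i')$ be the mass not selected, so that $W'\le\prod_iZ_i/N_i$. Choose $M$ with $\mathbb P(\max_iZ_i\le M)\ge1/2$. Requiring also that $N_i\ge M\varepsilon^{-1/k}$ for all $i$ gives, for small $\varepsilon$,

$$\mathbb P(W'\le\varepsilon)\ge\exp(-C\varepsilon^{-1/k}). \tag{12}$$

On the event $\{W'\le\varepsilon\}$, consider those among the $k$ largest atoms whose mass exceeds $\varepsilon$. Their total mass is at least $1-(k+1)\varepsilon$. Given the ranked masses, a size-biased permutation begins with these atoms with probability at least $\varepsilon^k$. Hence

$$\mathbb P(W'\le\varepsilon)\le\varepsilon^{-k}\,\mathbb P_\gamma(W_k\le(k+1)\varepsilon). \tag{13}$$

Put $\rho=\sigma/(1-\sigma)$. By (2), for all $t>0$,

$$F_k(\log t)\le Ce^{-At^{-\rho}/2},\qquad\frac1{tf(t)}\le C(1+t)e^{2At^{-\rho}}.$$

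If $\varepsilon^{-\rho}\ge8$, formula (5) therefore gives

$$\mathbb P_{\delta_t}(W_k\le\varepsilon)\le C(1+t)\exp\{-A(\varepsilon t)^{-\rho}/4\}.$$

Use this bound for $t\le\varepsilon^{-\rho/(\rho+\beta)}$, and the tail assumption for larger $t$. With $d=1/\rho+1/\beta$, we obtain $\mathbb P_\gamma(W_k\le\varepsilon)\le\exp(-\varepsilon^{-1/d}/C)$ for small $\varepsilon$. This is compatible with (12) and (13) only if $k\le d$. For bounded support, let $\beta\to\infty$. □

With $k=1$ and $\gamma=\delta_t$, Theorem 2 confirms the impossibility for $\sigma>1/2$ suggested at the end of Section 3 of [5], whatever the law of $X_1$.

## 4. Representations of infinite order

We now allow the noise to have an arbitrary law. Throughout the next three lemmas, assume that $\mathbb P_\gamma$ has a representation of infinite order with noise $N$. The plan is to transfer the noise from the sticks to the tilt. On a logarithmic scale, limits of sums of exponentially tilted copies of $\log N$ turn out to be convolution factors of a damped version of $h$.

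Put $K(s)=\log\mathbb EN^s$. When $K(s)$ is finite, let $\xi^{(s)}$ have the law of $\log N$ under the change of measure by $N^se^{-K(s)}$.

**Lemma 3.** *The function $K$ is finite on $(\sigma-1,\infty)$. For $s\ge1$,*

$$K''(s)\le C/s,\qquad|K'''(s)|\le\mathbb E\,|\xi^{(s)}-\mathbb E\xi^{(s)}|^3\le Cs^{-3/2}. \tag{14}$$

*Proof.* Under $\mathbb P_0$ the odds are independent, and $i\sigma R_i$ converges in law to Gamma$(1-\sigma)$. The same convergence holds under any law absolutely continuous with respect to $\mathbb P_0$. To see this, approximate its density in $L^1$ by functions of finitely many sticks.

By (3), the shifted sequence $(V_{i+1})_{i\ge1}$ under $\mathbb P_\gamma$ is the stick sequence of the model with total mass $T(1-V_1)$. This mass has a density. Hence the convergence holds under every $\mathbb P_\gamma$.

It follows that $\log(i\sigma/Z_i)=\log(i\sigma R_i)-\log N_i$ is tight. Passing to a subsequence, we find a positive $N'$, independent of $N$, with $NN'\sim\text{Gamma}(1-\sigma)$. This proves that $K$ is finite for $s>\sigma-1$.

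Tilting by $(NN')^s$ shows that $\xi^{(s)}$ is an independent summand of the logarithm of a Gamma$(1-\sigma+s)$ variable. That logarithm has variance $O(s^{-1})$ and fourth central moment $O(s^{-2})$. By Jensen's inequality the same bounds hold for $\xi^{(s)}$. Since $K''(s)$ and $K'''(s)$ are the second and third central moments of $\xi^{(s)}$, (14) follows. □

Fix $\tau\in(\sigma,1)$ and set $s_i=i\sigma-\tau$, so that $s_i>\sigma-1$. For a finite nonempty set $I$ of indices, let $S_I$ be a sum of independent variables $\xi^{(s_i)}$, $i\in I$.

Let $\mu$ be the image of $t^{-1-\tau}f(t)^{-1}\gamma(dt)$ under $u=\log t$. If the model has a tilt, then

$$\mu(du)=e^{-\tau u}h(e^u)\,du.$$

By (2), $\int_{(w,\infty)}(1+|u|)^m\mu(du)<\infty$ for all $w$ and $m$. Put $H(w)=\mu((w,\infty))$.

**Lemma 4.** *For every $I$ there are positive measures $\Lambda_\ell$ on $\mathbb R$ such that the functions*

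$$H_\ell(w)=\int\mathbb P(S_I>w-x)\,\Lambda_\ell(dx) \tag{15}$$

*are finite and converge pointwise to $H$ as $\ell\to\infty$.*

*Proof.* Let $m=|I|$. Sums and products in this proof run over $I$. Integrate the other sticks out of (5). The joint law of $\log T$ and $(V_i)_{i\in I}$ becomes

$$e^{\tau u}\mu(du)\,F\Big(u-\sum y_i\Big)\prod v_i^{-\sigma}e^{-i\sigma y_i}\,dy_i, \tag{16}$$

where $F$ is positive and finite. Put $L=-\log\{T\prod(1-V_i)\}$, and for $\ell\ge1$ define

$$H_\ell(w)=\frac{m!}{\ell^m}\,\mathbb E\left[\mathbf 1_{\{0<L<\ell\}}\,\frac{e^{\tau L}}{F(-L)}\,\Big(\prod R_i^{s_i}\Big)\,\mathbf 1_{\{\sum\log R_i-L>w\}}\right].$$

By (4), $L$ is a function of the sticks with indices outside $I$. Therefore $(N_i)_{i\in I}$ is independent of $(L,(Z_i)_{i\in I})$. Substitute $R_i=N_i/Z_i$ and integrate over these $N_i$'s. This gives (15), where $\Lambda_\ell$ is a weighted law of $-L-\sum\log Z_i$.

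We now compute $H_\ell$ from (16), using $r_i=v_ie^{y_i}$. The function $F$ and all the exponential factors cancel, leaving $H_\ell(w)=\int J_\ell(u)\,\mu(du)$ with

$$J_\ell(u)=\frac{m!}{\ell^m}\int_{\{y_i>0,\ u<\sum y_i<u+\ell\}}\Big(\prod v_i^{s_i-\sigma}\Big)\mathbf 1_{\{u+\sum\log v_i>w\}}\,dy.$$

We have $v_i^{s_i-\sigma}\le v_i^{-\tau}$, and $\int_0^x(1-e^{-y})^{-\tau}dy\le x+C$ because $\tau<1$. Hence $J_\ell(u)\le C(1+|u|)^m$, uniformly in $\ell\ge1$.

If $u\le w$, then $J_\ell(u)=0$. Let $u>w$. For fixed $M$, the region where some $y_i\le M$ contributes $O(1/\ell)$. On the remaining region the integrand is uniformly close to one when $M$ is large, and the volume is asymptotic to $\ell^m/m!$. Thus $J_\ell(u)\to1$, and dominated convergence completes the proof. □

To take a limit in (15), we must rule out a contribution from mass escaping to infinity.

**Lemma 5.** *Let $I_n$ be finite nonempty sets such that $S_n=S_{I_n}-\mathbb ES_{I_n}$ converges in law to a variable $S$ without atoms. Suppose that*

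$$\sup_n\,\sup_{\theta\ge0}\,\sum_{i\in I_n}K''(s_i+\theta)<\infty. \tag{17}$$

*Then $\mu$ is the convolution of the law of $S$ with a positive measure on $\mathbb R$.*

*Proof.* Choose an integer $D\ge1$ such that the supremum in (17) is at most $D^2/2$. We first show that

$$\mathbb P(S_n>y+2D)\le2e^{-2y/D}\,\mathbb P(S_n>y-D),\qquad y>0. \tag{18}$$

This is trivial if $y\ge\operatorname{ess\,sup}S_n$. Otherwise let $\Psi(\theta)=\log\mathbb Ee^{\theta S_n}$, and choose $\theta>0$ with $\Psi'(\theta)=y$. Since $\Psi'(0)=0$ and $\Psi''\le D^2/2$ on $[0,\infty)$, we have $\theta\ge2y/D^2$. Chebyshev's inequality under the $\theta$-tilted law gives

$$\mathbb P(S_n>y-D)\ge\tfrac12e^{\Psi(\theta)-\theta(y+D)}.$$

Markov's inequality gives $\mathbb P(S_n>y+2D)\le e^{\Psi(\theta)-\theta(y+2D)}$. Together these prove (18).

By Lemma 4 and a diagonal choice, there are measures $\Lambda_n$ such that the finite functions

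$$H_n(w)=\int\mathbb P(S_n>w-x)\,\Lambda_n(dx)$$

converge to $H(w)$ at every rational $w$. Since $\mathbb P(S_n>-D)\ge1/2$, we have $\Lambda_n([-M,\infty))\le2H_n(-M-D)$ for each integer $M$. Along a subsequence, $\Lambda_n$ therefore converges vaguely on $(-\infty,+\infty]$ to a measure $\Lambda$.

Fix a rational $w$. By (18), for large $M$ the contribution of $\{x<-M\}$ to $H_n(w)$ is at most

$$2e^{-2(w+M-2D)/D}H_n(w-3D).$$

This tends to zero as $M\to\infty$, uniformly in $n$. Also, $\mathbb P(S_n>y)\to\mathbb P(S>y)$ uniformly in $y$. Hence

$$H(w)=\Lambda(\{+\infty\})+\int_{\mathbb R}\mathbb P(S>w-x)\,\Lambda(dx).$$

The first term vanishes because $H(w)\to0$ as $w\to\infty$. Thus $\mu$ and the convolution give the same finite mass to $(w,\infty)$ for every rational $w$, so they are equal. □

**Theorem 3.** *If a σ-stable Poisson-Kingman model has a ratio representation of infinite order whose noise satisfies $\mathbb P(N>x)>0$ for every $x$, then it is a Poisson-Dirichlet mixture. Conversely, every Poisson-Dirichlet mixture has a representation of infinite order with Gamma$(1-\sigma)$ noise.*

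*Proof.* For the converse, draw $\theta$ and then independent $Z_i\sim\text{Gamma}(\theta+i\sigma)$.

For the direct part, unboundedness of $N$ gives $K'(s)\to\infty$, so $\int_1^\infty K''(s)\,ds=\infty$. By (14), uniformly in $n'\ge n$ and $\theta\ge0$,

$$\sigma\sum_{i=n}^{n'}K''(s_i+\theta)=\int_{s_n+\theta}^{s_{n'+1}+\theta}K''(s)\,ds+O(n^{-1/2}). \tag{19}$$

In particular $\sum_iK''(s_i)=\infty$, while its terms tend to zero.

Fix $\eta>0$. For large $n$, let $n'$ be the first index with $\sum_{i=n}^{n'}K''(s_i)\ge\eta$, and put $I_n=\{n,\dots,n'\}$. The variance of $S_{I_n}$ tends to $\eta$. By (14), the third absolute central moments of its summands add up to $O(n^{-1/2})$. By Lyapunov's theorem, $S_{I_n}-\mathbb ES_{I_n}$ converges to the centered Gaussian law of variance $\eta$.

To verify (17), put $r=\max(s_{n'+1},\theta)$. Then

$$[s_n+\theta,\ s_{n'+1}+\theta]\subset[s_n,\ s_{n'+1}]\cup[r,2r].$$

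The integral of $K''$ over the first interval on the right tends to $\sigma\eta$. Over the second it is at most $C\log2$, by (14). Thus (19) gives (17).

By Lemma 5, for every $\eta>0$ the measure $\mu$ is the convolution of the Gaussian law of variance $\eta$ with a positive measure $\Lambda_\eta$. So $\mu$ has a density $p$ satisfying

$$p(u)e^{u^2/(2\eta)}=(2\pi\eta)^{-1/2}\int e^{ux/\eta}e^{-x^2/(2\eta)}\,\Lambda_\eta(dx). \tag{20}$$

The right side is convex in $u$ and finite almost everywhere, so it is finite and continuous everywhere. Hence $p$ is the continuous density of $\mu$, and it does not depend on $\eta$.

By (20), the kernel $p(u+u')e^{(u+u')^2/(2\eta)}$ is positive semidefinite. Letting $\eta\to\infty$, so is $p(u+u')$. By the theorem of Widder [16], a continuous function on $\mathbb R$ with this property is the two-sided Laplace transform of a positive measure. The model therefore has a tilt

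$$h(t)=t^\tau p(\log t)=\int_{\mathbb R}t^{-\theta}\,\omega(d\theta)$$

for a positive measure $\omega$. Since $\int hf=1$, Example 1 shows that $\omega$ is carried by $(-\sigma,\infty)$. □

Bounded noise allows more models, and it leads back to the classes of Theorem 1.

**Theorem 4.** *Let $b>0$. A model has a representation of infinite order with Beta$(1-\sigma,b)$ noise if and only if $\gamma\in\mathcal M_b$.*

*Proof.* Suppose that such a representation exists. Then $\exp\xi^{(s_i)}\sim\text{Beta}(a_i-\tau,b)$, which is the law of $B_i$ tilted by $B_i^{-\tau}$. Take $I_n=\{1,\dots,n\}$ and write $m_b(s)=\mathbb EE_b^s$.

By Lemma A.1, the moment generating function of $S_{I_n}+(b/\sigma)\log n$ converges near zero to $m_b(s-\tau)/m_b(-\tau)$. These variables therefore converge in law, together with their means. The limit has density proportional to $e^{-\tau u}e_b(e^u)$. By the proof of Lemma A.1, for $\theta\ge0$,

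$$\sum_{i\le n}K''(s_i+\theta)\le(\log m_b)''(\theta-\tau)\le(\log m_b)''(-\tau).$$

Lemma 5 now shows that $\mu$ has a density $\int e^{-\tau(u-x)}e_b(e^{u-x})\,\Lambda(dx)$. Multiplying by $e^{\tau u}$ gives (7).

Conversely, take independent Gamma variables $G_i,G_i',G_i''$ of shapes $1-\sigma$, $b$ and $i\sigma$, respectively. Put

$$N_i=\frac{G_i}{G_i+G_i'},\qquad Z_i=\frac{G_i''}{G_i+G_i'},\qquad B_i=\frac{G_i+G_i''}{G_i+G_i'+G_i''}.$$

The $N_i$'s are i.i.d. Beta$(1-\sigma,b)$ and independent of $(Z_i)$. The sticks $V_i=N_i/(N_i+Z_i)=G_i/(G_i+G_i'')$ have law $\mathbb P_0$. The $B_i$'s are independent Beta$(a_i,b)$ variables, independent of the sticks.

Since $(1-V_i)B_i=Z_i/(1+Z_i)$, formulas (4) and (6) show that $\Pi=E_b/T$ is a function of $(Z_i)$ alone. The change of measure in Lemma 2 thus preserves both the law of the noise and its independence from $(Z_i)$. This gives a representation of $\gamma_{b,\nu}$ for absolutely continuous $\nu$. Lemma 1(ii) extends it to every $\nu$. □

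**Corollary 1.** *The values in the table of Section 1 hold. A model has representations of every finite order with Gamma$(1-\sigma)$ noise if and only if it is a Poisson-Dirichlet mixture.*

*Proof.* A point mass belongs to no $\mathcal M_b$. By Lemma A.2, the model with tilt proportional to $e^{-\lambda t^\beta}$ belongs to $\mathcal M_b$ exactly when $b\le\sigma/\beta$. Theorems 1 and 4 then give the first three rows. The last row follows from Example 3 and Theorems 3 and 4. Finally, representations of every finite order yield one of infinite order by Lemma 1(ii), so Theorem 3 applies. □

## 5. Discussion

The representation of Favaro et al. [5] can be strengthened from one stick at a time to $\lfloor1/\sigma\rfloor-1$ sticks at a time, for every real $\sigma\le1/2$. Given the total mass, no larger number is possible. Mixing over the total mass can help, and Theorem 1 says exactly when. For instance, the representation of the normalized inverse Gaussian process in [4] can be improved from order one to order two, but not to order three. By Theorem 3, no unbounded noise gives that process a representation of infinite order.

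Theorems 1 and 4 also show that two different requirements are equivalent. If $b=(k+1)\sigma-1>0$, then $k$ sticks with Gamma$(1-\sigma)$ noise can be made conditionally independent exactly when all the sticks with Beta$(1-\sigma,b)$ noise can.

Some questions remain. Theorems 1, 3 and 4 concern size-biased order, and only Theorem 2 covers arbitrary orderings. We do not know whether Theorem 3 extends to them. We have also not classified the models for a general bounded noise. Finally, using (8) for a prescribed tilt requires sampling the latent variables under the change of measure, and we have not studied the cost of that step.

## Appendix

Up to scale, $E_b$ is one of the infinite Beta products studied by Letemplier and Simon [11]; see also Bosch and Simon [2]. We include proofs of the properties used above. They rely on the formula

$$(\log\Gamma)''(z)=\int_0^\infty\frac{xe^{-zx}}{1-e^{-x}}\,dx,\qquad z>0. \tag{A.1}$$

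**Lemma A.1.** *The limit (6) exists almost surely in $(0,\infty)$, and $\log E_b$ has a bounded continuous density. For $s>-1$, the moments of order $s$ in (6) converge to $m_b(s)=\mathbb EE_b^s<\infty$, and*

$$(\log m_b)''(s)=\int_0^\infty xe^{-sx}n_b(x)\,dx,\qquad n_b(x)=\frac{1-e^{-bx}}{(e^x-1)(1-e^{-\sigma x})}. \tag{A.2}$$

*Proof.* We have

$$\mathbb EB_i^s=\frac{\Gamma(a_i+s)\Gamma(a_i+b)}{\Gamma(a_i)\Gamma(a_i+b+s)}.$$

Stirling's expansion gives $\mathbb E\log B_i=-b/(i\sigma)+O(i^{-2})$ and $\operatorname{Var}\log B_i=O(i^{-2})$. This proves almost sure convergence.

Likewise, $\log\mathbb EB_i^s=-sb/(i\sigma)+O(i^{-2})$ for each $s>-1$. The moments in (6) are thus bounded at every order in this open range, so they converge by uniform integrability.

By (A.1),

$$(\log\mathbb EB_i^s)''=\int_0^\infty xe^{-(a_i+s)x}\,\frac{1-e^{-bx}}{1-e^{-x}}\,dx.$$

These positive terms are summable locally uniformly in $s$, and their sum is (A.2).

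Finally, the characteristic function of each $\log B_i$ is $O(|y|^{-b})$ as $|y|\to\infty$. Using more than $1/b$ factors shows that the characteristic function of $\log E_b$ is integrable. □

**Lemma A.2.** *Let $\lambda,\beta,b>0$. The function $e^{-\lambda t^\beta}$ has the form (7), almost everywhere, if and only if $b\le\sigma/\beta$.*

*Proof.* By scaling we may take $\lambda=1$. For $s>0$ put $\chi(s)=\log\Gamma(s/\beta)-\log m_b(s)$. By (A.1) and (A.2),

$$\chi''(s)=\int_0^\infty xe^{-sx}j(x)\,dx,\qquad j(x)=\frac1{1-e^{-\beta x}}-n_b(x).$$

If (7) holds, taking Mellin transforms gives $\beta^{-1}e^{\chi(s)}=\int c^{-s}\Lambda(dc)$, so $\chi$ is convex. But $s\chi''(s)\to1/\beta-b/\sigma$ as $s\to\infty$. Hence $b\le\sigma/\beta$.

Conversely, let $b\le\sigma/\beta$. The inequalities $e^x-1\ge xe^{x/2}$ and $1-e^{-\sigma x}\ge\sigma xe^{-\sigma x/2}$ give

$$n_b(x)\le\frac b{\sigma x}\le\frac1{\beta x}\le\frac1{1-e^{-\beta x}}.$$

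Thus $j\ge0$. For $s>-1$,

$$\chi(1+s)-\chi(1)=s\chi'(1)+\int_0^\infty(e^{-sx}-1+sx)\,\frac{e^{-x}j(x)}x\,dx.$$

By the Lévy-Khintchine formula, this equals $\log\mathbb EQ^s$ for a positive random variable $Q$. The functions $e^{-t^\beta}$ and $\mathbb E[Q^{-1}e_b(t/Q)]$ have Mellin transforms at $1+s$ equal to $\beta^{-1}\Gamma((1+s)/\beta)$ and $m_b(1+s)\,\mathbb EQ^s$, respectively. These transforms are proportional, so the two functions are proportional almost everywhere. This is (7). □
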